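# Tight Probe–Memory Trade-offs for Hierarchical Feature Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hierarchical feature hashing scores a label in a taxonomy of depth $T$ by reading $T$ stored parameters per non-zero feature. We determine the memory needed when only $s\le T$ may be read. Fix $T$ and a failure probability of at most $1/(50T)$. Consider a complete $b$-ary taxonomy and high-dimensional unit inputs with entries of magnitude at most $\nu$. Reproducing each score of a unit-norm hierarchical classifier within $\epsilon$, through a linear feature map, takes*
$$\Theta\Big(\epsilon^{-2}\min\{b,\max\{1,\nu^2/\epsilon^2\}\}^{\lceil T/s\rceil-1}\Big)$$
*parameters. For wide taxonomies and unrestricted unit inputs, saving a single read therefore squares the memory. The lower bound allows arbitrary real coefficients and arbitrary training. Its proof merges probes level by level, and also gives tight bounds for sums of table entries and for additive bases of discrete spheres.*

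## 1. Introduction

A hashed classifier has two costs: the number of parameters it stores, and the number of parameters it reads, or *probes*, per feature. Flat hashing [16] makes one probe for each feature and label. The hierarchical feature hashing (*HESHING*) of Zhao and Xing [17] makes $T$ probes, one for each node on the label's path. In return, it approximates the decision values of a full hierarchical classifier in a small space.

It is not obvious that all $T$ probes are needed. A better hash might serve several levels at once. Moreover, as observed in [17], weights learned in the hashed space can adapt to the collisions. A lower bound must therefore cover every design and every way of training it.

In this paper, we find the trade-off for fixed depth and fixed, small failure probability. For unrestricted unit inputs and branching at least $\epsilon^{-2}$, accuracy $\epsilon$ with $s$ probes costs $\Theta(\epsilon^{-2\lceil T/s\rceil})$ parameters. For example, depth six gives the following.

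| Probes $s$ | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|
| Order of memory | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-6}$ | $\epsilon^{-12}$ |

The constructions are simple: each probe is given a group of whole levels. Our main result is that sharing a level between probes cannot improve the order of the memory. This explains the ceiling, and why five probes are no better than three.

**Notations.** Write $[n]=\{1,\dots,n\}$. The taxonomy has levels $\mathcal Y_1,\dots,\mathcal Y_T$, where $\mathcal Y_1$ holds the root and $\mathcal Y_T$ holds the labels. The path to label $y$ is $\mathcal P(y)=\{u_1,\dots,u_T\}$. A hierarchical classifier $W$ assigns a vector $\mathbf w_u\in\mathbb R^d$ to every node, with $\sum_u\|\mathbf w_u\|_2^2\le1$. Its score, normalized as in [17], is
$$f_W(\mathbf x,y)=\frac1{\sqrt T}\sum_{u\in\mathcal P(y)}\langle\mathbf w_u,\mathbf x\rangle .$$
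Throughout, $1\le s\le T$, $\epsilon,\nu\in(0,1]$, $g=\lceil T/s\rceil$ and $R=\lceil\nu^{-2}\rceil$. We set $\operatorname{sgn}(a)=1$ for $a>0$ and $-1$ otherwise.

### 1.1. Previous Work

We know of no earlier lower bound for hashing a hierarchical classifier with fewer than $T$ probes. Three lines of research are close.

**Feature hashing:** Freksen, Kamma and Larsen [6] determined how the accuracy of the hashing trick depends on $\|\mathbf x\|_\infty$, and Jagadeesan [8] extended this to several hashes. These results concern particular random matrices. Nelson and Nguyen [12] proved sparsity lower bounds for general norm-preserving maps. Applied to the node weights, such maps spend at least one probe per level. We study what happens below that number.

**Data structure lower bounds:** The reduction to asymmetric communication [11] charges $s\log M$ bits for $s$ addresses in a memory of size $M$. For our problems this leads to the exponent $T/s$. Cell sampling [15] and the recent refutation-based bounds [10, 7] are strongest when the query answers are highly independent, which sums along paths are not. We reach $\lceil T/s\rceil$, which for $s=T-1$ is $2$ instead of $1+1/s$.

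Our proof borrows sampling from [15, 9], elimination of levels from [11, 13], and the dichotomy between popular subsets and spread families from work on sunflowers [1]. The new ingredient is an integer grade that drops whenever probes are merged.

**Additive bases:** Zhelezov [18] showed that if $A+A$ contains all $0/1$ vectors of weight three in $\mathbb F_3^n$, then $|A|=\Omega(n^2)$. This is the closest earlier result that we know, and corresponds to $T=3$, $s=2$. Bukh, van Hintum and Keevash [4] study a related problem with $s=T$, where bases have linear size.

### 1.2. Summary of Contributions

(1). For fixed $T$ and fixed failure probability at most $1/(50T)$, we determine the optimal dimension on complete taxonomies up to constant factors, given enough features (Theorem 1). (2). We prove a lower bound of the same form when the scheme only has to order two labels whose scores differ by a margin (Theorem 4). (3). For fixed $T$, we show that tabulation is optimal up to constants among deterministic data structures for sums of $T$ table entries, and we extend Zhelezov's bound to every weight, order and field (Theorem 5).

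## 2. Hashing with Fewer Probes

Theorem 3 of [17] states that hashed and hierarchical decision values are close. We make this requirement quantitative and leave the design free.

**Definition 1.** An *$s$-probe scheme of dimension $M\ge1$* draws a random seed, which determines:

- for each label $y$, a linear map $\Psi(\cdot,y):\mathbb R^d\to\mathbb R^M$ such that every $\Psi(\mathbf e_j,y)$ has at most $s$ non-zero entries;
- an arbitrary training rule $W\mapsto\theta\in\mathbb R^M$.

The scheme is *$(\epsilon,\delta,\nu)$-accurate* if, for every $W$, every $y$, and every $\mathbf x$ with $\|\mathbf x\|_2=1$ and $\|\mathbf x\|_\infty\le\nu$,
$$\mathbb P\big(|\langle\theta,\Psi(\mathbf x,y)\rangle-f_W(\mathbf x,y)|>\epsilon\big)\le\delta. \tag{1}$$

We call the $M$ coordinates *cells*. Neither the magnitude nor the precision of their contents is restricted, and the seed is free. *HESHING* is a $T$-probe scheme.

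We use three constructions. In each, $h^u(j)\in[B]$ and $\xi^u(j)\in\{\pm1\}$ are uniform, and all random choices are independent. Split the levels into $s$ non-empty intervals $G_1,\dots,G_s$ of length at most $g$.

**Tabulated hashing.** This applies the Four Russians idea [2] to one hash table per level. Draw a further uniform hash $h^0:[d]\to[R]$, and let
$$C_t[a,\ell]=\sum_{u\in\mathcal Y_t}\ \sum_{j:\,h^0(j)=a,\ h^u(j)=\ell}\xi^u(j)\,w_{u,j}.$$
There is a cell for each tuple $(i,a,(\ell_t,\zeta_t)_{t\in G_i})$ with $i\in[s]$, $a\in[R]$, $\ell_t\in[B]$ and $\zeta_t=\pm1$. It stores $T^{-1/2}\sum_{t\in G_i}\zeta_tC_t[a,\ell_t]$. For each $i$, the vector $\Psi(\mathbf e_j,y)$ has a $1$ in the cell $(i,h^0(j),(h^{u_t}(j),\xi^{u_t}(j))_{t\in G_i})$.

**Banded hashing.** Suppose every node has at most $b$ children. For a node $u$ on the last level of $G_i$, let $\bar{\mathbf w}_u$ be $T^{-1/2}$ times the sum of the weight vectors on the part of its path inside $G_i$. Let $\operatorname{pos}(u)\in[b]^{|G_i|-1}$ be the sequence of child choices along that part. Assign the pair $(u,j)$ to the cell $(i,\operatorname{pos}(u),h^u(j))$, and add $\xi^u(j)\bar w_{u,j}$ to that cell. For each of the $s$ such nodes $u\in\mathcal P(y)$, the vector $\Psi(\mathbf e_j,y)$ has the entry $\xi^u(j)$ in the cell of $(u,j)$.

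**Sampled hashing.** Give each feature $j$ a uniformly random level $t(j)$, in the manner of level sampling for hierarchical heavy hitters [3]. For every $u\in\mathcal Y_{t(j)}$, add $\sqrt T\,\xi^u(j)w_{u,j}$ to cell $h^u(j)$. Set $\Psi(\mathbf e_j,y)=\xi^u(j)\mathbf e_{h^u(j)}$ with $u=u_{t(j)}$.

## 3. Analysis

Sections 3.1 and 3.2 prove the two halves of our main result.

**Theorem 1.** *Fix $T$ and $0<\delta\le1/(50T)$. Let $b\ge2$ and $d\ge\lceil\epsilon^{-2}\rceil\lceil\nu^{-2}\rceil$. On the complete $b$-ary taxonomy of depth $T$, the least dimension of an $(\epsilon,\delta,\nu)$-accurate $s$-probe scheme is*
$$\Theta\big(\epsilon^{-2}\beta^{\lceil T/s\rceil-1}\big),\qquad \beta=\min\{b,\max\{1,\nu^2/\epsilon^2\}\}.$$
*The implied constants depend only on $T$ and $\delta$.*

### 3.1. Preserving Decision Values

**Theorem 2.** *For any taxonomy of depth $T$, any $d$ and any $\delta\in(0,1)$, there are $(\epsilon,\delta,\nu)$-accurate schemes with:*

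1. *$s$ probes and $M\le sR\,\big(2\lceil4\nu^2/(T\epsilon^2\delta)\rceil\big)^g$;*
2. *$s$ probes and $M\le s\,b^{g-1}\lceil2/(\epsilon^2\delta)\rceil$, if every node has at most $b$ children;*
3. *one probe and $M=\lceil4/(\epsilon^2\delta)\rceil$, if $\nu^2\le\epsilon^2\delta/2$.*

**Proof.** We use the standard variance bound for signed hashing [5, 16].

**Lemma 1.** *Give the items $\iota$ of a finite set independent uniform signs $\xi_\iota$, and random buckets $h(\iota)$ independent of the signs. For fixed reals $\alpha_\iota,\gamma_\iota$, the sum $\sum_{\iota,\iota'}\alpha_\iota\gamma_{\iota'}\xi_\iota\xi_{\iota'}\mathbf 1[h(\iota)=h(\iota')]$ has mean $\sum_\iota\alpha_\iota\gamma_\iota$ and variance at most*
$$2\sum_{\iota\ne\iota'}\alpha_\iota^2\gamma_{\iota'}^2\,\mathbb P(h(\iota)=h(\iota')).$$

Indeed, the products $\xi_\iota\xi_{\iota'}$ over unordered pairs are orthonormal, and $(a+a')^2\le2a^2+2a'^2$. We apply the lemma to items $(u,j)$.

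For tabulated hashing, take $\alpha_{u,j}=x_j\mathbf 1[u\in\mathcal P(y)]/\sqrt T$ and $\gamma_{u,j}=w_{u,j}$. Only items on the same level can collide. They do so with probability $1/B$ if they share a feature, and $1/(RB)$ otherwise. The estimate is unbiased, with variance at most
$$\frac2T\Big(\frac1{RB}+\frac{\nu^2}B\Big)\le\frac{4\nu^2}{TB}.$$

For banded hashing, let $u$ range over the last levels of the intervals, and take $\alpha_{u,j}=x_j\mathbf 1[u\in\mathcal P(y)]$ and $\gamma_{u,j}=\bar w_{u,j}$. The estimate is again unbiased. Distinct nodes with the same $i$ and the same position have disjoint paths inside $G_i$. By Cauchy–Schwarz, their values $\|\bar{\mathbf w}_u\|_2^2$ sum to at most the squared norm of the part of $W$ on $G_i$. Hence the variance is at most $2/B$.

For sampled hashing, condition on the levels $t(j)$, and take $\alpha_{u,j}=x_j\mathbf 1[u=u_{t(j)}]$ and $\gamma_{u,j}=\sqrt T\,w_{u,j}\mathbf 1[u\in\mathcal Y_{t(j)}]$. Since $\mathbb E\sum\gamma_{u,j}^2\le1$, the expected conditional variance is at most $2/B$. The conditional mean is $\sqrt T\sum_jx_jw_{u_{t(j)},j}$. It has expectation $f_W(\mathbf x,y)$ and variance at most $\sum_jx_j^2\sum_tw_{u_t,j}^2\le\nu^2$.

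In each case, take $B$ to be the rounded-up quantity in the statement and apply Chebyshev's inequality. $\square$

Part 2, together with part 1 applied with $\max\{\nu,\epsilon\}$ in place of $\nu$, gives the upper bound in Theorem 1.

For fixed $T$ and $\delta$, the hypotheses of Theorem 1 in [17] force $\|\mathbf x\|_\infty=o(\epsilon)$ as $\epsilon\to0$. By part 3, one probe suffices for such inputs. The other probes matter when single features are large compared with $\epsilon$.

### 3.2. Memory Cost of Fewer Probes

We now show that neither a different design nor training can do better.

**Theorem 3.** *Suppose every internal node has at least $b$ children. Put*
$$N=\frac1{64T^2\epsilon^2},\qquad K=\min\{b,\lfloor\nu^2N\rfloor\},\qquad L=600s^3T^4,$$
*and assume $K\ge L$ and $d\ge2N$. If $\delta\le1/(50T)$, every $(\epsilon,\delta,\nu)$-accurate $s$-probe scheme has*
$$M>\frac NL\Big(\frac KL\Big)^{\lceil T/s\rceil-1}. \tag{2}$$
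*If only $\delta\le1/50$ is assumed, (2) holds with $\lceil T/(2s)\rceil$ in place of $\lceil T/s\rceil$.*

**Proof.** We first prove three lemmas. We work in a forest of $r$ complete $K$-ary trees of height $H$. Its nodes at depth $t$ are the strings in $[r]\times[K]^t$, for $0\le t\le H$.

The first lemma is the main step. It says that when memory is small, there are levels at which a few cells serve a representative sample of leaves below many sibling nodes at once.

**Lemma 2 (probe merging).** *Give each leaf $z$ a set $S(z)\subseteq[M]$ of size at most $s$. Suppose $M\le r\kappa^{q+1}$, where $\kappa\ge1$ and $q\ge0$ is an integer. Then there are sets of leaves $E_1,\dots,E_H$ with the following properties.*

*(a) Each leaf lies outside at most $sq$ of these sets.*

*(b) For every $t\in[H]$ and $p\in[K]^{t-1}$, there are a random set $U\subseteq[M]$ and random numbers $X(z)\ge0$, indexed by the leaves below the $r$ nodes $(i,p)$, such that*
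$$\mathbb EX(z)=\mathbf 1[z\in E_t],\qquad X(z)>0\Rightarrow S(z)\subseteq U,\qquad \mathbb E|U|\le2s^3H\kappa r.$$
*Moreover, for each of the $rK$ children $c$ of these nodes, the average $\bar X_c$ of $X$ over the leaves below $c$ satisfies*
$$\mathbb E\bar X_c^2\le e\,\mathbb E\bar X_c. \tag{3}$$

*Proof of Lemma 2.* A *bundle* $F$ is a non-empty set of cells together with an integer *grade* $\operatorname{gr}(F)\ge0$. Its *cost* is $\kappa^{-\operatorname{gr}(F)-1}$. For a set $A$ of bundles, $\operatorname{gr}(A)$ denotes the sum of their grades.

*Step 1: merging.* For each leaf $z$, we define families $\mathcal B_0(z),\dots,\mathcal B_H(z)$ of bundles, each of which partitions $S(z)$. The family $\mathcal B_0(z)$ consists of single cells, all of grade $q$.

Let $c$ be a node at depth $t\ge1$. Write $\pi_c(A)$ for the fraction of leaves $z$ below $c$ with $A\subseteq\mathcal B_{t-1}(z)$. Call $A$ *popular at $c$* if it is non-empty, all its members have positive grade, and
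$$\pi_c(A)>(2s)^{|A|}\kappa^{-\operatorname{gr}(A)}. \tag{4}$$
For each leaf $z$ below $c$, proceed as follows.

- If no subset of $\mathcal B_{t-1}(z)$ is popular at $c$, put $z$ in $E_t$ and let $\mathcal B_t(z)=\mathcal B_{t-1}(z)$.
- Otherwise choose one popular subset $A$. Obtain $\mathcal B_t(z)$ by replacing the members of $A$ with their union, which is given grade $\operatorname{gr}(A)-1$.

The total grade of a leaf starts at no more than $sq$ and is never negative. Each merge lowers it by exactly one. This proves (a).

*Step 2: counting bundles.* By (4), the distinct bundles created at a node $c$ have total cost at most
$$\sum_{A\text{ popular at }c}\kappa^{-\operatorname{gr}(A)}\le\sum_{A\ne\emptyset}\pi_c(A)(2s)^{-|A|}\le\Big(1+\frac1{2s}\Big)^s-1<1.$$
The middle inequality holds because every leaf has at most $s$ bundles.

Fix $t$ and $p$, and let $\mathcal B$ be the union of the families $\mathcal B_{t-1}(z)$ over the leaves below the nodes $(i,p)$. The initial bundles have total cost at most $M\kappa^{-q-1}\le r$. Every other member of $\mathcal B$ was created at one of the $r(t-1)$ non-root nodes on the paths to the nodes $(i,p)$. So $\mathcal B$ has total cost at most $rH$.

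*Step 3: sampling.* Select each $F\in\mathcal B$ independently with probability
$$\rho_F=\min\{1,\,2s^2\kappa^{-\operatorname{gr}(F)}\},$$
and let $U$ be the union of the selected bundles. Each bundle has at most $s$ cells, and $\rho_F$ is at most $2s^2\kappa$ times its cost. Thus $\mathbb E|U|\le2s^3H\kappa r$. Define
$$X(z)=\mathbf 1[z\in E_t]\prod_{F\in\mathcal B_{t-1}(z)}\frac{\mathbf 1[F\text{ is selected}]}{\rho_F}.$$
Then $\mathbb EX(z)=\mathbf 1[z\in E_t]$, and $X(z)>0$ implies $S(z)\subseteq U$.

*Step 4: the second moment.* Let $z\in E_t$ and $z'$ be leaves below the same child $c$, and put $\mathcal I=\mathcal B_{t-1}(z)\cap\mathcal B_{t-1}(z')$. By independence,
$$\mathbb E[X(z)X(z')]\le\prod_{F\in\mathcal I}\frac1{\rho_F}=\sum_{A\subseteq\mathcal I}\ \prod_{F\in A}\Big(\frac1{\rho_F}-1\Big).$$
The factor $1/\rho_F-1$ vanishes at grade zero, and is always at most $\kappa^{\operatorname{gr}(F)}/(2s^2)$. Now average over $z'$, letting $A$ range over the subsets of $\mathcal B_{t-1}(z)$ with no member of grade zero. None of these is popular, so the average is at most
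$$\sum_A\pi_c(A)\,\kappa^{\operatorname{gr}(A)}(2s^2)^{-|A|}\le\sum_As^{-|A|}\le\Big(1+\frac1s\Big)^s\le e.$$
Averaging over $z$, with $X(z)=0$ outside $E_t$, gives (3). $\square$

The next lemma is a standard bound. It says that a few real parameters cannot fit many random signs.

**Lemma 3.** *Let $\psi_1,\dots,\psi_n$ be finitely supported random vectors in a subspace of dimension at most $D$. Let $\lambda_1,\dots,\lambda_n\ge0$, and let $\sigma\in\{\pm1\}^n$ be uniform. For $0<\eta\le1$,*
$$\mathbb E_\sigma\sup_\theta\sum_c\sigma_c\lambda_c\,\mathbb E\operatorname{sgn}\langle\theta,\psi_c\rangle\le\sqrt{2\Big(\sum_c\lambda_c^2\Big)\Big(D\ln\frac1\eta+\eta n\Big)}.$$

*Proof of Lemma 3.* Moving the inner expectations outside the supremum only increases the left side, so we may fix the vectors. Homogeneous halfspaces in dimension $D$ have VC dimension $D$. By the Sauer–Shelah lemma, the number of sign patterns is at most $\sum_{i\le D}\binom ni\le\eta^{-D}e^{\eta n}$. Massart's lemma states that a finite set $V$ of vectors of norm at most $a$ satisfies $\mathbb E\max_{v\in V}\langle\sigma,v\rangle\le a\sqrt{2\ln|V|}$. Applying it to the patterns weighted by $\lambda$ gives the claim. These standard facts can be found in [14]. $\square$

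**Lemma 4.** *Suppose $\kappa=K/(600s^3H^4)\ge1$ and $M\le r\kappa^{q+1}$ for an integer $q\ge0$. Give each leaf a vector $\psi(z)=\psi_0+\phi(z)\in\mathbb R^M$, where $\psi_0$ is fixed and $\phi(z)$ has at most $s$ non-zero entries. Draw a level $t\in[H]$, a leaf $z=(i,z_1,\dots,z_H)$ and signs $\sigma\in\{\pm1\}^{r\times K}$ uniformly and independently. Put $p=(z_1,\dots,z_{t-1})$. Then, for any function $\theta=\theta(t,p,\sigma)$,*
$$\mathbb P\big(\operatorname{sgn}\langle\theta,\psi(z)\rangle\ne\sigma_{i,z_t}\big)>\frac12\Big(1-\frac{sq+1/2}H\Big). \tag{5}$$
*In particular, this probability exceeds $1/(4H)$ when $q=\lceil H/s\rceil-1$.*

*Proof of Lemma 4.* Apply Lemma 2 to the supports of the vectors $\phi(z)$. Fix $t$ and $p$, and index $\sigma$ by the $n=rK$ children $c$ of the nodes $(i,p)$. Write $\operatorname{avg}_c$ for the average over leaves below $c$, and consider
$$\Gamma_{t,p}=\frac1n\,\mathbb E_\sigma\sum_c\sigma_c\operatorname{avg}_c\big[\mathbf 1[z\in E_t]\operatorname{sgn}\langle\theta,\psi(z)\rangle\big].$$
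Draw $(U,X)$ independently of $\sigma$. Replacing $\mathbf 1[z\in E_t]$ by $X(z)$ leaves the expectation unchanged.

Given $(U,X)$, all vectors $\psi(z)$ with $X(z)>0$ lie in a subspace of dimension at most $D=|U|+1$. With $\eta=1/(200H^3)$, we have $\mathbb ED\le3s^3H\kappa r=\eta n$.

Apply Lemma 3 with $\lambda_c=\bar X_c$. Here $\psi_c=\psi(z)$ for a leaf below $c$ drawn with probability proportional to $X(z)$, and $\psi_c=0$ if $\bar X_c=0$. By (3), $\mathbb E\sum_c\bar X_c^2\le en$. Averaging over $(U,X)$ and using Cauchy–Schwarz, we obtain
$$\Gamma_{t,p}\le\sqrt{2e\eta\ln(e/\eta)}<\frac1{2H},$$
where the last step uses $\ln(e/\eta)\le7H$.

The probability that $z\in E_t$ and its sign is wrong equals $\frac12(\mathbb P(z\in E_t)-\mathbb E\Gamma_{t,p})$. By Lemma 2(a), $\mathbb P(z\in E_t)\ge1-sq/H$, which proves (5). Finally, $q=\lceil H/s\rceil-1$ gives $sq\le H-1$. $\square$

We return to Theorem 3. Let $r=\lceil N/K\rceil$ and $n=rK$. Since $K\le\nu^2N$, we have $r\ge R$ and $N\le n<2N$. Suppose (2) fails. Then $M\le r\kappa^{q+1}$ with $\kappa=K/L$ and $q=g-1$.

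Index $n$ of the features by pairs $(i,j)\in[r]\times[K]$. Keep $K$ children of every node, so that the remaining labels are strings $y\in[K]^{T-1}$. The triples $z=(i,j,y)$ are the leaves of a forest of height $H=T$. A node of this forest at depth $t\ge1$ names one weight $w_{u,(i,j)}$ with $u\in\mathcal Y_t$. Put $\psi(z)=\Psi(\mathbf e_{(i,j)},y)$.

Draw $t$, $(j,y)=(z_1,\dots,z_T)$ and $\sigma$ as in Lemma 4. For each $i\in[r]$ and $a\in[K]$, give the weight named by $(i,p,a)$ the value $\sigma_{i,a}/\sqrt n$. Set all other weights to zero. This classifier has unit norm and depends only on $(t,p,\sigma)$. For every $i$,
$$f_W(\mathbf e_{(i,j)},y)=\frac{\sigma_{i,z_t}}{\sqrt{nT}}.$$
Let $\Delta_i$ be the error of the scheme on $(\mathbf e_{(i,j)},y)$. A wrong sign implies $\Delta_i^2\ge1/(nT)$.

Independently draw a uniform $R$-element set $I\subseteq[r]$ and uniform signs $\tau_i$, and test the scheme on
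$$\mathbf x=R^{-1/2}\sum_{i\in I}\tau_i\,\mathbf e_{(i,j)}.$$
This is a unit vector with $\|\mathbf x\|_\infty\le\nu$. Let $\varphi$ be the fraction of indices in $I$ with a wrong sign. Lemma 4, applied for each seed, gives $\mathbb E\varphi>1/(4T)$. Hence $\varphi\ge1/(8T)$ with probability greater than $1/(8T)$.

Condition on everything except $\tau$, and suppose $\varphi\ge1/(8T)$. By linearity, the error on $(\mathbf x,y)$ is $Z=R^{-1/2}\sum_{i\in I}\tau_i\Delta_i$, and
$$\mathbb E_\tau Z^2\ge\frac{\varphi}{nT}>\frac1{16NT^2}=4\epsilon^2.$$
A Rademacher sum satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so the Paley–Zygmund inequality gives $\mathbb P_\tau(Z^2\ge\mathbb E_\tau Z^2/4)\ge3/16$. The scheme therefore errs by more than $\epsilon$ with probability greater than $3/(128T)>1/(50T)$. Since $(W,\mathbf x,y)$ is independent of the seed, this contradicts (1).

For the last assertion, take $q=\lceil T/(2s)\rceil-1$. Then $sq+1/2\le T/2$, so $\mathbb E\varphi>1/4$ and $\mathbb P(\varphi\ge1/(8T))>1/8$. The failure probability now exceeds $3/128>1/50$. $\square$

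**Proof of Theorem 1.** Only the lower bound remains. If $K\ge L$, then $K\ge\beta/(128T^2)$, and Theorem 3 applies. If $K<L$, then $\beta\le64T^2L$, so it suffices to show $M=\Omega(\epsilon^{-2})$.

Let $n=\lfloor1/(4T\epsilon^2)\rfloor$, which we may assume is positive. Take $n$ disjointly supported unit inputs $\mathbf x_c$, each with $R$ equal non-zero entries, and fix a label $y$. For uniform signs $\sigma_c$, give the root the weight vector $n^{-1/2}\sum_c\sigma_c\mathbf x_c$, and give all other nodes zero. The scores $\sigma_c/\sqrt{nT}$ have magnitude at least $2\epsilon$, so (1) implies
$$\mathbb E\sum_c\sigma_c\operatorname{sgn}\langle\theta,\Psi(\mathbf x_c,y)\rangle\ge(1-2\delta)n\ge n/2.$$
If $M\le n/50$, Lemma 3 with $\eta=1/50$ bounds the left side by $0.45n$. Thus $M>n/50$. $\square$

### 3.3. Ordering Two Labels

The constraints of a max-margin classifier involve only differences of scores. The cost persists if we ask only for the sign of such a difference, even on a single input.

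Say that a taxonomy *contains a $(K,H)$-tree* if it has nodes $u(p)$, indexed by the non-empty strings $p$ over $[K]$ of length at most $H$, such that:

- the subtrees at $u(p1),\dots,u(pK)$ are disjoint, for every string $p$ of length less than $H$;
- these subtrees lie below $u(p)$ when $p$ is non-empty;
- some label $y_0$ lies outside all of them.

**Theorem 4.** *Suppose the taxonomy contains a $(K,H)$-tree with $H\ge1$ and $600s^3H^4\le K\le1/(T\epsilon^2)$. Suppose an $s$-probe scheme satisfies*
$$\mathbb P\big(\langle\theta,\Psi(\mathbf e_1,y)\rangle\le\langle\theta,\Psi(\mathbf e_1,y')\rangle\big)\le\frac1{4H}$$
*for all $W,y,y'$ with $f_W(\mathbf e_1,y)-f_W(\mathbf e_1,y')\ge\epsilon$. Then $M>\big(K/(600s^3H^4)\big)^{\lceil H/s\rceil}$.*

**Proof.** For each $z\in[K]^H$, choose a label $y(z)$ in the subtree at $u(z)$, and put $\psi(z)=\Psi(\mathbf e_1,y(z))-\Psi(\mathbf e_1,y_0)$. Draw $t,z,\sigma$ as in Lemma 4 with $r=1$. Set $\mathbf w_{u(pa)}=\sigma_a\mathbf e_1/\sqrt K$ for $a\in[K]$, and set all other weights to zero.

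The scores of $y(z)$ and $y_0$ differ by $\sigma_{z_t}/\sqrt{KT}$, which has magnitude at least $\epsilon$. If the bound on $M$ failed, Lemma 4 would show that this pair is misordered with probability greater than $1/(4H)$. $\square$

A complete $b$-ary taxonomy with $b>K$ contains a $(K,T-1)$-tree. Only the root level is lost, as it cancels in every difference.

Theorem 4 also covers deep, narrow taxonomies. Take the complete binary taxonomy with $k=2^{T-1}$ labels, and let $K=2^\ell$ be the largest power of two not exceeding $1/(T\epsilon^2)$. Using every $\ell$-th level below one child of the root gives $H=\lfloor(T-2)/\ell\rfloor$.

Suppose $\log T=o(\log(1/\epsilon))$ and $\log(1/\epsilon)=o(T)$. Then $600s^3H^4=K^{o(1)}$ and $K^H=k^{1-o(1)}$. Ordering with failure probability $1/(4T)$ therefore requires
$$M\ge k^{(1-o(1))/s}.$$
Banded hashing with accuracy $\epsilon/3$ and failure probability $1/(8T)$ achieves $M=O(sT\epsilon^{-2}k^{1/s})$. In this range, the number of probes needed for memory polynomial in $1/\epsilon$ is $\Theta(\log k/\log(1/\epsilon))$.

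## 4. Applications

Tabulated hashing precomputes sums of entries from $g$ tables. Lemma 2 shows that this step is also optimal on its own, even against adaptive probes and non-linear decoding.

**Theorem 5.** *Let $K$ be a positive integer. In each of the following settings, $M>\big(K/(36s^3T^2)\big)^{\lceil T/s\rceil}$.*

1. *A set of $M$ vectors in $\mathbb F^{T\times K}$, over any field $\mathbb F$, expresses every vector $\sum_t\mathbf e_{(t,z_t)}$ with $z\in[K]^T$ as a linear combination of at most $s$ of its members.*
2. *A deterministic data structure stores arbitrary tables $A_1,\dots,A_T:[K]\to\mathbb Z_{2^\omega}$ in $M\le2^\omega$ cells of $\omega$ bits. It answers every query $\sum_tA_t(z_t)$ with at most $s$ adaptive probes.*

**Proof.** Put $\kappa=K/(36s^3T^2)$ and suppose $M\le\kappa^g$, so that $\kappa\ge1$. Let $S(z)$ be the set of vectors used for $z$ in part 1. In part 2, fix the tables and let $S(z)$ be the set of cells probed.

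Apply Lemma 2 with $r=1$, $H=T$ and $q=g-1$. Every leaf lies in some $E_t$. So for some $t$ and $p$, at least a $1/T$ fraction of the leaves below $p$ lie in $E_t$.

Let $J$ be the number of values $a\in[K]$ for which some $z$ has $z_t=a$ and $S(z)\subseteq U$. By (3) and Cauchy–Schwarz, $\mathbb P(\bar X_c>0)\ge\mathbb E\bar X_c/e$. Hence $\mathbb EJ\ge K/(eT)$, while $\mathbb E|U|\le K/(18T)$. Some outcome therefore satisfies
$$J\ge3|U|+\frac K{5T}. \tag{6}$$

In part 1, target vectors with distinct values of $z_t$ are linearly independent. Since $J$ such vectors lie in the span of $U$, we get $J\le|U|$, contradicting (6).

In part 2, every choice of tables has a pair $(t,U)$ satisfying (6). Suppose we know $t$, $U$, the contents of $U$, and all tables except $A_t$. Running every query that stays inside $U$ then reveals $J$ entries of $A_t$.

For given $t$ and $|U|=m$, there are at most $2^{2\omega m}$ choices of $U$ and its contents. By (6), they account for at most $2^{\omega(TK-m-K/(5T))}$ choices of tables. Summing over $t$ and $m$ gives
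$$2^{\omega TK}\le2T\cdot2^{-\omega K/(5T)}\cdot2^{\omega TK}.$$
This is false, because $K\ge36T^2$. $\square$

Storing all partial sums over each interval $G_i$ achieves $M\le sK^g$ in both settings. For fixed $T$, it also follows that the smallest additive basis of order $s$ for the $0/1$ vectors of weight $T$ in $\mathbb F^n$ has size $\Theta(n^{\lceil T/s\rceil})$. The lower bound is part 1 with $K=\lfloor n/T\rfloor$, and the $0/1$ vectors of weight at most $g$ attain it. Zhelezov's lemma [18] is the case $T=3$, $s=2$, $\mathbb F=\mathbb F_3$.

## 5. Conclusions and Discussions

For fixed depth and fixed, small failure probability, we have determined how much memory it costs to remove probes from hierarchical feature hashing. With wide taxonomies and unrestricted unit inputs, all $T$ probes are necessary for dimension $O(\epsilon^{-2})$, however the weights are trained. When every feature has magnitude at most $\epsilon\sqrt{\delta/2}$, one probe suffices.

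The bounds concern scores and pairwise comparisons. They do not bound top-1 error on a particular data set, and our constructions need not preserve the regularizer. The lower bounds lose a factor polynomial in $T$ per unit of the exponent, so they should be read asymptotically. The optimal dependence on $T$ and $\delta$ remains open.
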